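# Cardinality Constrained Interval Subset Sum for All Targets in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *cardinality constrained interval subset sum problem* (kISSP), one selects between $k_{\min}$ and $k_{\max}$ of $n$ intervals of positive integers, and one integer from each selected interval, so as to reach a target. We solve this problem exactly, for all targets $t\le T$ at once, in time $O(n+T^{1+\varepsilon})$ for every fixed $\varepsilon>0$. The algorithm is randomized with one-sided error, and its running time does not depend on the cardinality bounds. It computes a compressed description of all attainable pairs (cardinality, total), although there can be $\Theta(T^2)$ of them. The result is new even when every interval is a point. There, finding just the largest cardinality for every target previously took $\tilde O(n+T^{3/2})$ time.

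As an application, consider a uniform-price auction with interval bids, bounds on the number of winners and $\pi$ price levels. Its exact clearing prices, for all quantities up to $T$, can be computed in randomized time $O(\pi(n+T^{1+\varepsilon}))$.

## 1 Introduction

Kothari, Suri and Zhou [14] introduced the interval subset sum problem to model bidders who accept any quantity in a range $[a_i,b_i]$, or nothing. They also considered the version kISSP, in which the number of winners is bounded on both sides. In their approximation schemes the intervals cost nothing asymptotically, but the cardinality constraint costs a factor $k_{\max}$.

The same factor appears in exact algorithms that handle all targets. Ordinary subset sums up to $T$ can be listed in time $\tilde O(n+T)$ [4]. Keeping track of cardinalities adds a second dimension to the dynamic programming table.

We show that this second dimension is almost free. The entire table has a description of size $O(T^{1+\varepsilon})$, which a randomized algorithm finds in time $O(n+T^{1+\varepsilon})$. The exponent is optimal up to $\varepsilon$, since there are $T$ answers to report. Under the Strong Exponential Time Hypothesis it is optimal even for one target without intervals or cardinalities [1].

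### 1.1 Motivations

An auctioneer often fixes the quantity only after seeing the bids. An issuer may resize an offering, and a buyer may want to know what it would cost to use fewer suppliers. Such decisions need the answers for all quantities. With minimum bid quantities these answers are not monotone: $t$ units may be allocable to $k$ winners while $t-1$ and $t+1$ units are not.

### 1.2 Related Work

The approximation schemes of [14] run in time $O(n/\varepsilon)$ without the cardinality constraint and $O(nk_{\max}/\varepsilon)$ with it. Diao, Liu and Dai [11] reduced the space for the unconstrained problem.

When all intervals are points, the table up to cardinality $k$ can be computed in time $\tilde O(n+kT)$; see [3]. Bhati, Dhar, Dutta, Rajasree and Węgrzycki [3] find the largest cardinality for all targets in time $\tilde O(n+T^{3/2})$, and ask whether the exponent $4/3$ is possible. We obtain $1+\varepsilon$. If every item may be reused without limit, minimizing the cardinality is the change-making problem. Chan and He [6] solved its all-targets version in time $\tilde O(T^{4/3})$, and Deng, Mao and Zhong [10] in near-linear time. Both algorithms rely on unlimited reuse.

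The closest work in technique is by Chen, Mao and Zhang [7] and by Jin and Mao [13]. They decide a *single* target in time almost linear in the largest item, and [7] also allows a prescribed cardinality. Using the inverse theorem of Conlon, Fox and Pham [8], both lift the items to a lattice of bounded dimension. Lattice points deep inside the resulting zonotope are subset sums, and the boundary is covered by Macbeath regions [16]. We adopt this framework, together with the top-down recursion of [7]. Jin and Mao also observe that ordinary subset sums form a union of few arithmetic progressions with a common difference. Our table is stored in a similar form.

For all targets we must add the zonotope to an *arbitrary* set, formed by the items processed earlier. The object to be covered is then the boundary of a union of translates, and many translates can nearly touch the same boundary point. Our main new ingredient, Lemma 4, covers all such near-contacts at almost the ideal cost. We also give a short lifting argument that replaces the inverse theorem, so no result of [7, 8, 13] is assumed.

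Section 2 states the problem and proves the lifting lemma. Section 3 treats point bids, and Section 4 treats intervals. Section 5 gives the application to auctions, and Section 6 lists open questions.

## 2 Definitions and Preliminaries

For a set $S$ of indices, write $a(S)=\sum_{i\in S}a_i$, and similarly for other sequences.

**Instance:** Intervals $[a_i,b_i]$ with integers $1\le a_i\le b_i$, for $i=1,\dots,n$, and an integer $T$.

**Table:** The set $\mathcal T$ of integer pairs $(|S|,t)$ with $S\subseteq\{1,\dots,n\}$, $a(S)\le t\le b(S)$ and $t\le T$.

**All-targets kISSP:** Given also $k_{\min}$ and $k_{\max}$, report for every $t\le T$ the least and the greatest $k\in[k_{\min},k_{\max}]$ with $(k,t)\in\mathcal T$, or that there is none.

We use the word RAM. Fix $0<\varepsilon<1$ and put
$$\eta=\varepsilon/20,\qquad K=\lceil T^{\eta}\rceil,\qquad \ell=\lceil 2\log_2T\rceil .$$
Constants may depend on $\varepsilon$, and $\tilde O$ hides a constant power of $\log T$. We assume that $T$ is large, since otherwise dynamic programming suffices. *With high probability* (w.h.p.) means with probability $1-T^{-c}$ for any desired constant $c$. Bad random choices can only make our algorithms omit pairs. An execution that exceeds its time bound is stopped and returns nothing.

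**Fact 1.** *After $O(n+T)$ time we may assume that $b_i\le T$ for all $i$ and that $n=O(T\log T)$.*

Indeed, discard the intervals with $a_i>T$ and truncate the others at $T$. A solution uses at most $\lfloor T/a\rfloor$ intervals with left end $a$. So we radix sort and keep that many, choosing those with the largest right ends.

An *item* of *size* $\alpha\in\{1,\dots,T\}$ is the vector $(1,\alpha)$. Copies count as distinct items. Let $\Sigma(X)\subseteq\mathbb Z^2$ be the set of subset sums of a multiset $X$ of items. Let $A_{\le T}$ be the part of $A\subseteq\mathbb Z^2$ with second coordinate at most $T$.

A *run* with direction $v=(1,\alpha)$ is a set $\{q,q+v,\dots,q+jv\}$. A *run list* represents a set as a union of runs with one common direction. By sorting, we can merge a run list into maximal runs in near-linear time, and we always do so.

### 2.1 Standard Tools

**(T1) Sumsets.** For nonempty $A,B\subseteq\mathbb Z^2$ with coordinates bounded by $T^{O(1)}$, the sumset $A+B$ can be computed in time $\tilde O(|A+B|)$ [5]. Nonempty finite sets in $\mathbb Z^2$ satisfy $|A_1+\dots+A_j|-1\ge\sum_i(|A_i|-1)$.

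**(T2) Color coding** [4]. Color a list of vectors randomly with $q^2$ colors, and form the sumset of the sets $\{0\}\cup(\text{color class})$. Take the union over $O(\log T)$ colorings. Every element of the result is a sum of at most $q^2$ distinct members of the list. Any fixed sum of at most $q$ distinct members appears w.h.p. Using $\{0\}\cup\pm(\text{color class})$ gives signed sums.

**(T3) Fixed dimension.** Consider a rational polytope in fixed dimension $d$ whose vertices have polylogarithmic bit length, as all of ours do. Given an oracle for linear optimization or for separation, one can solve both problems, and find an integer point if there is one, with $\tilde O(1)$ time and oracle calls [12, 15]. If the polytope is full-dimensional, one can also find a *spanner* at this cost [2]. This is a list of $d$ of its points such that each of its points is a linear combination of them with coefficients in $[-2,2]$. Hermite normal forms and LLL-reduced bases take time $\tilde O(1)$ [12].

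### 2.2 Lifting the Items

The next lemma divides the items into groups whose subset sums are, apart from a thin boundary layer, the image of the lattice points in a convex body. *Symmetric* always means symmetric about the origin.

**Lemma 1 (Lifting).** *In time $\tilde O(KT)$, w.h.p., a multiset of $\tilde O(T)$ items can be partitioned into $O(\log^2T)$ groups. Each group $X$ has a bound $k\le T$: its sizes are at most $2T/k$, and its subsets of total size at most $T$ have at most $k$ items.*

*Call $X$ large if $k>K^5$. For a large group we also obtain a dimension $d\le 1/\eta+3$, a linear map $\varphi=(\varphi_1,\varphi_2):\mathbb R^d\to\mathbb R^2$ with $\varphi(\mathbb Z^d)\subseteq\mathbb Z^2$, and a symmetric polytope $H$. Each $g\in X$ gets a lift $\hat g\in\mathbb Z^d$ with $\varphi(\hat g)=g$, and equal items get equal lifts. With*
$$Z=\sum_{g\in X}[0,\hat g],\qquad Z_k=\{z\in Z:\varphi_1(z)\le k\},\qquad \hat S=\sum_{g\in S}\hat g,$$
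*the following hold.*

1. *$H$ contains every lift, and $\mathbb Z^d+H=\mathbb R^d$.*
2. *$Z_k$ contains a translate of $(k/K^4)H$.*
3. *If $u\in\mathbb Z^d$ and $u+H\subseteq Z$, then $u=\hat S$ for some $S\subseteq X$.*

*Proof.* Let $Y$ be the items with sizes in $[\beta,2\beta)$, where $\beta$ is a power of two, and let $k=\min\{|Y|,\lfloor T/\beta\rfloor\}$. If $k\le K^5$, make $Y$ a group. Otherwise we delete at most $k/2$ items so that the rest form a large group with bound $k$, and repeat on the deleted items. This gives $O(\log T)$ groups for each $\beta$.

*Step 1: a lattice.* The greedy procedure below is in the spirit of Tao and Vu [17]. We maintain a lattice $\Lambda$ with $\mathbb Z^e\subseteq\Lambda\subseteq\mathbb Q^e$ and a linear map $\psi$ with $\psi(\Lambda)\subseteq\mathbb Z^2$, starting from $e=0$.

For an item $g$, let $c(g)$ be the least $c\in\{1,\dots,K\}$ such that $cg=\psi(y)$ for some $y\in\Lambda$ with $\|y\|_\infty\le K$. While some item $g$ does not have $c(g)=1$, declare it a *generator* and act as follows.

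- If $c(g)$ is undefined, replace $\Lambda$ by $\Lambda\oplus\mathbb Z$. Let $y_g$ be the new unit vector, and set $\psi(y_g)=g$.
- If $c(g)=c\ge2$, let $y_g=y/c$ and replace $\Lambda$ by $\Lambda+\mathbb Zy_g$. The index $[\Lambda:\mathbb Z^e]$ at least doubles.

No nonzero $z\in\mathbb Z^e$ with $\|z\|_\infty\le K$ has $\psi(z)=0$, as one sees from its last nonzero coordinate. So $\psi$ is injective on $\{0,\dots,K\}^e$, and $(K+1)^e\le(eK+1)(eKT+1)$ throughout. Hence $e\le1/\eta+3$.

Next, no nonzero $z\in\Lambda$ with $\|z\|_\infty<1$ has $\psi(z)=0$. A step of the first kind clearly preserves this. After a step of the second kind, a new counterexample has the form $z=y'+iy_g$, with $y'$ in the old lattice and $1\le i<c$. Then $ig=\psi(-y')$ and $\|y'\|_\infty<1+K-K/c\le K$, contradicting the minimality of $c$.

Thus $[\Lambda:\mathbb Z^e]=|\Lambda\cap[0,1)^e|\le(e+1)(eT+1)$, and there are at most $\ell$ generators. By (T3), Step 1 takes time $\tilde O(KT)$. At its end each item $g$ has a preimage $\tilde g\in\Lambda$ of norm at most $K$, which we choose equal for equal items.

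Every $z\in\Lambda$ is an integer vector plus a sum of terms $i_gy_g$, one for each generator of the second kind, with $0\le i_g<c\le K$. Each term has norm at most $K$. Therefore
$$z\text{ is an integer combination of the }y_g\text{ with coefficients of magnitude at most }\|z\|_\infty+\ell K. \tag{1}$$

*Step 2: making the generators repeatable.* A *representation* of $g$ is a signed sum of at most $\ell$ distinct items that equals $g$. Put $m=\lfloor k/(2\ell^3)\rfloor$. We greedily look for $m$ representations of every generator, all on disjoint sets of items. Only $\ell$ unused copies of each size matter, so one search takes time $\tilde O(\beta)$ by (T2) and backtracking.

Suppose a generator $g$ has no representation by unused items. In particular $g$ itself has been used. We mark $g$, delete the at most $m\ell^2$ used items, and restart from Step 1.

There are fewer than $\ell$ restarts. Indeed, $2^\ell>(\ell+1)(\ell T+1)$, so any $\ell$ items have two different subsets with the same sum. Among $\ell$ marked items this would represent one of them by items marked later, which is impossible. So at most $m\ell^3\le k/2$ items are deleted. All searches together take time $\tilde O(k\beta)=\tilde O(T)$. Let $X$ be the surviving items.

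*Step 3: the lifts.* A representation of a generator $g$ has a *defect* $\sum\pm\tilde f-y_g$, where $f$ ranges over its items. The defect lies in $\Lambda\cap\ker\psi$ and has norm at most $(\ell+1)K$. Let $W$ be the real span of all defects.

Choose a linear map $\rho:\mathbb R^e\to\mathbb R^d$ with kernel $W$ and $\rho(\Lambda)=\mathbb Z^d$. Define
$$\varphi\circ\rho=\psi,\qquad \hat g=\rho(\tilde g),\qquad Q=\rho([-1,1]^e),\qquad H=K^3Q.$$
Property 1 is immediate. In every representation of $g$, the lifted positive part minus the lifted negative part now equals $\rho(y_g)$ exactly.

The representations use at most $k$ items in total, and every unit vector is one of the $y_g$. So $Z_k$ contains a translate of $(m/2)Q\supseteq(k/K^4)H$. This is property 2.

For property 3 we use a reserve and a rounding argument, as in [7, 13], where earlier sources are given. Let $z\in\mathbb Z^d\cap dKQ$. Reduce a preimage of $z$ in $\Lambda$ modulo a basis of $W$ made of defects. This gives a preimage of norm $O(\ell K)$. By (1), $z=\sum n_g\rho(y_g)$ with integers $|n_g|\le n_0=O(\ell K)$.

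Let $R$ consist of the items in $2n_0\le m$ representations of each generator. From each of these representations we may select either the positive or the negative part. Hence there is a subset sum $z_R$ of the lifts of $R$ such that $z_R+z$ is also one, for every $z\in\mathbb Z^d\cap dKQ$.

Write $Z=Z^R+Z^{X\setminus R}$, where the summands are the zonotopes of the two parts. We have $Z^R-z_R\subseteq|R|KQ\subseteq H$. So $u+H\subseteq Z$ implies $u-z_R+Z^R\subseteq Z^{X\setminus R}+Z^R$. Comparing support functions gives $u-z_R\in Z^{X\setminus R}$.

A basic solution for this membership has at most $d$ fractional coefficients. Rounding them down leaves a remainder $z\in\mathbb Z^d\cap dKQ$, and $R$ supplies $z_R+z$. ∎

## 3 An Almost-Linear Algorithm for Point Bids

When $a_i=b_i$ for all $i$, the table consists of the subset sums of the items $(1,a_i)$. We add the groups of Lemma 1 in increasing order of their bounds. When a group with bound $k$ arrives, the table lies in a box of $\tilde O(kT)$ points. Our task is to add that group in about a $1/k$ fraction of this time.

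Fix a large group $X$, and fix one of its items $v$ as the direction of all runs. Let $P\subseteq\mathbb Z^2$ be an explicit set, whose points we call *sites*. We want to compute $P+\Sigma(X)$. The sites are kept in a search tree, ordered so that those on any run are consecutive.

### 3.1 Windows

For $Y\subseteq\mathbb R^d$, write $[Y]=\varphi(Y\cap\mathbb Z^d)$. For $c\in Z$, define the centered *Macbeath region* and its *weight* by
$$M(c)=\{z:c+z\in Z\text{ and }c-z\in Z\},\qquad \mu(c)=|[M(c)]|.$$

**Fact 2.**

(a) *If $Y$ is a symmetric convex body and $t\ge1$, then $|[tY]|\le(2t+1)^d|[Y]|$.*

(b) *If $x=\alpha f+(1-\alpha)f'$ with $f,f'\in Z$ and $\alpha\in[0,1]$, then $M(x)$ contains $\alpha M(f)$ and $\min\{\alpha,1-\alpha\}(f-f')$.*

(c) *If $u\in Z\cap(c+tM(c))$ with $t>0$, then $M(u)\subseteq(1+t)M(c)$. If $t\le1$, then also $M(u)\supseteq(1-t)M(c)$.*

(d) *If a symmetric convex body $Y$ contains a symmetric parallelepiped $B$ and $\operatorname{vol}Y\le\kappa\operatorname{vol}B$, then $Y\subseteq d\kappa B$.*

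*Proof.* For (a), take a maximal set of lattice points in $tY$ whose translates of $Y/2$ are disjoint. It has at most $(2t+1)^d$ points, and their translates of $Y$ cover $tY\cap\mathbb Z^d$.

Part (b) and the second half of (c) follow from convexity. For the first half of (c), apply (b) to $c=\frac1{1+t}u+\frac t{1+t}\bigl(c-\frac{u-c}t\bigr)$.

For (d), assume $B=[-1,1]^d$. If $y\in Y$, the convex hull of $\pm y$ and $B\cap\{z_i=0\}$ has volume $2^d|y_i|/d$. ∎

For $c$ in the interior of $Z$, take a spanner $\nu_1,\dots,\nu_d$ of the polar body $\{\nu:\nu\cdot(z-c)\le1\text{ for all }z\in Z\}$, and put
$$B(c)=\{z:|\nu_i\cdot z|\le1\text{ for all }i\}.$$
The region $M(c)$ is given by the same inequalities for all $\nu$ in the polar body. Hence
$$M(c)\subseteq B(c)\subseteq\gamma M(c),$$
where $\gamma\ge2d$ is an integer depending only on $d$, chosen large enough for the next lemma as well.

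**Lemma 2.** *Let $B\supseteq rH$ be a symmetric parallelepiped, with $r\ge1$. In time $\tilde O(|[B]|/r)$ we can compute a run list $E(B)$ with $[B]\subseteq E(B)\subseteq[\gamma B]$.*

*Proof.* Use coordinates in which $B=[-1,1]^d$, and take an LLL-reduced basis $f_1,\dots,f_d$ of the lattice. By Cramer's rule, a lattice point $\sum n_if_i\in B$ has $|n_i|\le N_i=\lfloor C_d/\|f_i\|_2\rfloor$, where $C_d$ depends only on $d$. Put
$$E(B)=\{0,\dots,\lfloor r\rfloor\}v+\sum_i\{-N_i,\dots,N_i\}\varphi(f_i).$$
Both inclusions hold. Start with the first summand and add the others by repeated doubling. Each of the $\tilde O(1)$ steps unites two translates of a run list. All runs have at least $r$ points, so each list has $O(|[B]|/r)$ runs by Fact 2(a). ∎

We now fix the constants
$$N=\lceil(2d+1)/\eta\rceil,\qquad J=3dN,\qquad A=40\gamma^2,\qquad \lambda=L^{-N},$$
where $L$ is an integer that is sufficiently large in terms of $d$ and $N$. In this section the letter $C$ denotes constants that depend on $d$ and $N$ but not on $L$.

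A *window* is a pair $(p_0,c)$, where $p_0\in\mathbb Z^2$ and $c$ is a lattice point in the interior of $Z$. It *owns* the pairs $(p,u)\in P\times(Z\cap\mathbb Z^d)$ with
$$p-p_0\in[LB(c)]\quad\text{and}\quad u-c\in LB(c).$$
Its weight is $\mu(c)$. It has *thickness* $r\ge1$ if $M(c)\supseteq rH$.

Let $D$ be the number of different sizes in $X$. Linear optimization over $Z$ takes time $\tilde O(D)$, and so does every use of (T3) below. If the thickness is $r$, then $[M(c)]$ contains the $\lfloor r\rfloor$-fold sumset of $X\cup\{0\}$. So (T1) gives
$$D=O(\mu(c)/r). \tag{2}$$

### 3.2 Solving a Window Directly

A window can be solved in time proportional to its weight. The choice of the reference set below follows [7], and the two levels of random splitting follow [4].

**Lemma 3.** *For a window $(p_0,c)$ of thickness at least $1$, we can list in time $\tilde O(\mu(c))$ a subset of $P+\Sigma(X)$. For each fixed owned pair $(p,\hat S)$, it contains $p+\varphi(\hat S)$ w.h.p.*

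*Proof.* Let $\nu_1,\dots,\nu_d$ define $B(c)$. Put $\omega(z)=\max_i|\nu_i\cdot z|$ and $S_i=\{g:\nu_i\cdot\hat g>0\}$. If $\hat S-c\in LB(c)$, then
$$\sum_{g\in S\triangle S_i}|\nu_i\cdot\hat g|=\nu_i\cdot(\hat S_i-\hat S)\le1+L .$$
Let $S_0$ agree on each item $g$ with $S_i$, where $i$ is the first index attaining $\omega(\hat g)$. Then $S$ is obtained from $S_0$ by flipping items of total $\omega$-value at most $\Omega=d(L+1)$.

A flip contributes $-\hat g$ if $g\in S_0$, and $\hat g$ otherwise. Combine the copies of each size into $O(\log T)$ bundles, so that every possible number of copies is the size of a union of bundles. There are $D'=\tilde O(D)$ bundles. Discard those of value above $\Omega$.

Class $i$ consists of the bundles with value in $(\Omega/2^{i+1},\Omega/2^i]$. The last class, $i=\lceil\log_2D'\rceil$, also takes all smaller values. The flips leading to $S$ use at most $2^{i+1}$ bundles of class $i$.

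Split class $i$ randomly into $2^i$ parts. W.h.p. each part contains $O(\log T)$ of the bundles used. Apply (T2), with $q=O(\log T)$, to the images under $\varphi$ of the bundles in each part. Then add all resulting sets along a balanced binary tree.

The final set $G$ consists of genuine flip sums, and it contains $\varphi(\hat S-\hat S_0)$ w.h.p. It lies in $[O(\log^3T)B(c)]$, so $|G|=\tilde O(\mu(c))$. By (T1), the sets on any one level of the tree have total size at most $|G|+O(D')$. Thus $G$ is computed in time $\tilde O(\mu(c))$.

Finally, output
$$\bigl(P\cap(p_0+E(LB(c)))\bigr)+\varphi(\hat S_0)+G.$$
This set lies in a translate of $[O(\log^3T)B(c)]$, so (T1) gives the time bound. ∎

### 3.3 Refining a Window

The initial windows will have total weight about $kT$, which is too much for Lemma 3. We reduce the weight by giving up thickness, at almost the same rate.

**Lemma 4 (Refinement).** *Let $(p_0,c)$ be a window of thickness $r\ge\lambda^{-2}$. In time $\tilde O(\mu(c)/r)$ we can compute a run list $\mathcal O\subseteq P+\Sigma(X)$ and a set of child windows with the following properties.*

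1. *Every owned pair $(p,u)$ has $p+\varphi(u)\in\mathcal O$ or is owned by a child.*
2. *Every child has thickness $\lambda r$.*
3. *The children have total weight at most $\lambda^{1-\eta}\mu(c)$.*

The idea is as follows. Points deep inside some translate of $Z$ are attainable and can be output in bulk. To every other pair we attach a tube, whose cross-section is a Macbeath region chosen almost as large as possible. Two tubes that meet reveal a region containing both cross-sections, up to a constant factor. This region cannot be much larger, so one child can handle both pairs. The children therefore have essentially disjoint tubes, and each tube holds about $1/\lambda$ copies of its cross-section.

*Proof.* For notational convenience, translate $Z$ by $-c$, and translate $P$ and $p_0$ by $\varphi(c)$. Thus $c=0$. Write $M=M(0)$ and $B=B(0)$, and note that $H\subseteq\lambda^2M$.

Let $Z'=Z\cap L^2B$, and let $\|z\|=\min\{t\ge0:z\in tZ'\}$. This gauge is subadditive, but need not be symmetric. It is at most $1$ on $M$.

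*Step 1: finitely many representatives.* Put $\delta=\lambda/(4\gamma^2)$, and cut $L^2B$ into $O(1)$ translates of $\delta B$, called cells. From each cell that meets $Z'\cap\mathbb Z^d$, put one such point into a set $U$. Then
$$Z'\cap\mathbb Z^d\subseteq U+\lambda M.$$

From each cell that meets $LB\cap\mathbb Z^d$, take one such point $y$. Scan the runs of $p_0+\varphi(y)+E(2\delta B)$, and put one site from this set into $P_0$ if there is any. Since $E(2\delta B)\subseteq[\lambda M/2]$, the site of every owned pair lies in $P_0+[\lambda M]$. Also $P_0\subseteq p_0+[2LB]$.

The *representatives* are the $O(1)$ pairs in $P_0\times(U\cap2LB)$. Every owned pair differs from a representative by an element of $[\lambda M]\times\lambda M$. Define
$$F(q)=\min\{\|y\|:y\in\mathbb Z^d,\ q\in P_0+\varphi(y)\}.$$
For lattice points $y$ we have $F(q+\varphi(y))\le F(q)+\|y\|$. Any inequality $F(q)\le t$ can be tested by (T3).

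*Step 2: deep representatives.* A representative $(p,u)$ is *deep* if $F(p+\varphi(u))\le1-3\gamma^2\lambda$. In that case add $p+\varphi(u)+E(2\lambda B)$ to $\mathcal O$. This set contains the sums of all owned pairs that $(p,u)$ represents.

Each point added has the form $p'+\varphi(y)$ with $p'\in P_0$ and $\|y\|\le1-\lambda$. Then $y+H\subseteq Z$, so the point is attainable by Lemma 1(3).

*Step 3: witnesses.* Let $(p,u)$ be a representative that is not deep. For $1\le j\le J+1$, a *witness of level $j$* for it is a point $w\in U$ such that

- (W1) $\|w\|\le1-\lambda$,
- (W2) $F(p+\varphi(w))>1-A^j\lambda$,
- (W3) $u-w\in A^jB(w)$,
- (W4) $w\in A^jLB$.

By (W1), $M(w)$ contains $\lambda M$ and $\lambda w$. By (W4) and Fact 2(c), $M(w)\subseteq(1+\gamma A^jL)M$. As $L$ is large, every witness satisfies
$$\lambda M\subseteq M(w)\subseteq B(w)\subseteq L^2M,\qquad w+M(w)\subseteq Z'. \tag{3}$$

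We produce witnesses by *snapping* a point $x\in Z'$ with a tolerance $\tau\in[\lambda,1/8]$. Round $(1-4\tau)x$ to a lattice point, with error in $H$. This point is in $Z'$, so we can round it further to some $w\in U$. Then $w=(1-4\tau)x+4\tau b$ with $4\tau b\in2\lambda M$, and in particular $b\in M$. Fact 2(b) and subadditivity give
$$\|w\|\le1-\lambda,\qquad M(x)\subseteq2M(w),\qquad x-w\in M(w),\qquad \|\sigma x-w\|\le7\tau\ \text{ if }|\sigma-1|\le\tau. \tag{4}$$
Snapping $u$ with $\tau=\lambda$ gives a witness of level $1$, because $3\gamma^2+7\le A$.

Let $V_j$ be the largest volume of $B(w)$ over the witnesses of level $j$. The sequence $V_j$ is nondecreasing, and (3) gives $V_{J+1}/V_1\le(L^2/\lambda)^d\le L^{2dN}$. So some $j\le J$ satisfies
$$V_{j+1}\le L^{2/3}V_j. \tag{5}$$
Assign to $(p,u)$ such a level $j$, and a witness $w$ of that level attaining $V_j$.

*Step 4: the children.* A window $(p,w)$ *serves* a representative $(p',u')$ if
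$$p'-p\in[(L-1)B(w)]\quad\text{and}\quad u'-w\in(L-1)B(w).$$
Go through the representatives that are not deep, in any order. If $(p,u)$ is not yet served by a child, create the child $(p,w)$, where $w$ is its assigned witness. By (W3), this child serves $(p,u)$.

Since $\lambda M\subseteq M(w)\subseteq B(w)$, properties 1 and 2 hold. We have used (T3) and Lemma 2 only $O(1)$ times, so (2) gives the time bound.

*Step 5: the weight.* The *tube* of a child $(p,w)$ is
$$p+\bigl[\{sw+z:\ \tfrac14\le s\le\tfrac34,\ z\in\tfrac18M(w)\}\bigr].$$
Let the child have level $j$, and put $\tau=A^j\lambda\le1/8$. Consider a lattice point $y=sw+z$ as above. Both $y/s$ and $(w-y)/(1-s)$ lie in $w+\frac12M(w)\subseteq Z'$. So $\|y\|\le s$ and $\|w-y\|\le1-s$. With (W2) this gives
$$s-\tau<F(p+\varphi(y))\le s. \tag{6}$$

**Claim.** *Children of the same level have disjoint tubes.*

Suppose that $(p,w)$ and a later child $(p',w')$ both have level $j$. Let them be created for $(p,u)$ and $(p',u')$. Suppose that their tubes share the point
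$$p+\varphi(y)=p'+\varphi(y'),\qquad y=sw+z,\qquad y'=s'w'+z'.$$
By (6), $|s-s'|<\tau$. Put
$$f=\frac ys,\qquad f'=\frac{w'-y'}{1-s'},\qquad \sigma=s+1-s',\qquad x=\frac{sf+(1-s')f'}{\sigma}.$$
Here $f\in w+\frac12M(w)$ and $f'\in w'+\frac12M(w')$. The point $x\in Z'$ is a convex combination of them with both coefficients at least $1/5$. By Fact 2(b) and (c),
$$M(w),\,M(w')\subseteq10M(x),\qquad f-x,\ f'-x\in4M(x).$$
Hence $w-x$ and $w'-x$ lie in $9M(x)$. Snap $x$ with tolerance $\tau$ to obtain $w''$, and write $M''=M(w'')$. By (4),
$$M(w),\,M(w')\subseteq20M'',\qquad w-w'',\ w'-w''\in19M''. \tag{7}$$

We check that $w''$ is a witness of level $j+1$ for $(p,u)$.

- (W1) is part of (4).
- The lattice point $\sigma x=y+w'-y'$ satisfies $p+\varphi(\sigma x)=p'+\varphi(w')$. So $F(p+\varphi(w''))>1-\tau-\|\sigma x-w''\|\ge1-8\tau$, which gives (W2).
- By (7), $u-w''\in(20\gamma A^j+19)M''$, which gives (W3).
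- Both $f$ and $f'$ lie in $2\gamma A^jLB$. So $w''\in3\gamma A^jLB$, which gives (W4).

By (5), $\operatorname{vol}B(w'')\le L^{2/3}\operatorname{vol}B(w)$. By (7), $B(w)\subseteq20\gamma B(w'')$. Fact 2(d) now yields
$$M''\subseteq CL^{2/3}B(w).$$

Next, $u'-w=(u'-w')+(w'-w)\in CM''$ by (W3) and (7). Also $p'-p=\varphi(y-y')$, where
$$y-y'=s(w-w')+(s-s')w'+z-z'\in CM''.$$
For the middle term we used $|s-s'|<A^j\lambda$ and $\lambda w'\in M(w')$.

Since $CL^{2/3}\le L-1$ for large $L$, the child $(p,w)$ already served $(p',u')$. This contradiction proves the Claim.

Now slice a tube at $s=\frac14,\frac14+\tau,\frac14+2\tau,\dots$. There are at least $1/(2\tau)$ slices, and they are disjoint by (6). Because $H\subseteq M(w)/16$, each slice contains a translate of $[M(w)/16]$. By Fact 2(a), the tube has at least $\mu(w)/(C\lambda)$ points.

All tubes lie in $p_0+[2\gamma L^2M]$, which has at most $CL^{2d}\mu(0)$ points. Summing over the $J$ levels gives
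$$\sum_{\text{children}}\mu(w)\le C\lambda L^{2d}\mu(0)\le\lambda L^{2d+1}\mu(0)\le\lambda^{1-\eta}\mu(0).\qquad∎$$

### 3.4 Computing the Table

**Lemma 5.** *Let $X$ be a large group with bound $k$, and let $P\subseteq[0,h]\times[0,T]$ with $k\le h=\tilde O(k)$. Then $(P+\Sigma(X))_{\le T}$ is a union of $\tilde O(K^5T)$ runs with direction $v$, regardless of $|P|$. They can be computed w.h.p. in time $\tilde O(|P|+K^5T)$.*

*Proof.* We first find a center for the initial windows. Take a spanner $z_1,\dots,z_d$ of $Z_k$, and put $c_0=\frac1{2d}\sum z_i\in Z_k$. For $z\in Z_k$, the points $c_0\pm z/(4d)$ are combinations of the $z_i$ with coefficients in $[0,1/d]$. As $0\in Z$, this shows $Z_k\subseteq4dM(c_0)$.

By Lemma 1(2), $M(c_0)\supseteq\frac k{4dK^4}H\supseteq2H$. Choose a lattice point $c\in c_0+H$. Fact 2(c) gives $\frac12M(c_0)\subseteq M(c)\subseteq\frac32M(c_0)$. Therefore $Z_k\subseteq c+LB(c)$, and windows centered at $c$ have thickness $r_0=k/(8dK^4)$.

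Repeatedly pick a site $p_0$ from a copy of $P$, create the window $(p_0,c)$, and remove from the copy all sites in $p_0+E(B(c))$. These windows own every pair $(p,\hat S)$ with $|S|\le k$. The sets $p_0+[M(c)/2]$ are disjoint.

The map $\varphi$ is nonnegative on $Z$, and $\varphi(c_0)\le(k,2T)$ coordinatewise. So $[M(c_0)]\subseteq[-k,k]\times[-2T,2T]$. The disjoint sets above thus lie in a box of $O(hT)$ points, and the initial windows have total weight $O(hT)$. Creating them takes time $\tilde O(|P|+T+hT/r_0)$.

Apply Lemma 4 recursively. At depth $j$ the thickness is $r_j=\lambda^jr_0$. As soon as $r_j<\lambda^{-2}$, apply Lemma 3 instead. Since $r_j\ge1$, we have $\lambda^{-j\eta}\le r_0^\eta\le K$. The total weight at depth $j$ is therefore
$$O(\lambda^{j(1-\eta)}hT)=O(Kr_jhT/r_0)=\tilde O(r_jK^5T).$$
In either case a window costs $\tilde O(\mu/r_j)$. So each of the $O(\log T)$ depths takes time $\tilde O(K^5T)$, and outputs at most that many runs.

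Unite all outputs and cut them off at $T$. Every output point is attainable. Conversely, each required point equals $p+\varphi(\hat S)$ with $|S|\le k$. Follow this pair down the recursion. Its sum is output by Lemma 4, or else the pair reaches a leaf, where the sum is output w.h.p. A union bound over the $T^{O(1)}$ required points finishes the proof. The bound on the number of runs follows because the algorithm succeeds with positive probability. ∎

Consecutive groups use different directions. The bound on the number of runs in Lemma 5 lets us change direction without expanding the table.

**Lemma 6.** *Given a partition from Lemma 1 and $h\ge K^5$, let $Y$ be the union of the groups with bound greater than $h$. For an explicit set $P\subseteq[0,\tilde O(h)]\times[0,T]$, a run list for $(P+\Sigma(Y))_{\le T}$ can be computed w.h.p. in time $\tilde O(|P|+K^5T)$.*

*Proof.* Start from $P$, viewed as one-point runs, and add the groups in increasing order of their bounds. There are $O(\log^2T)$ groups. So when a group $X$ with bound $k$ arrives, the current set $\mathcal A$ lies in $[0,\tilde O(k)]\times[0,T]$.

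Let $v'$ be the current direction. Every run is the union of two possibly overlapping runs whose length is a power of two. Hence
$$\mathcal A=\bigcup_b\bigl(P_b+\{0,\dots,2^b-1\}v'\bigr)$$
for $O(\log T)$ explicit sets $P_b$, whose total size is at most twice the number of runs. For $0\le i\le b$, put
$$\mathcal A_{b,i}=\bigl(P_b+\{0,\dots,2^i-1\}v'+\Sigma(X)\bigr)_{\le T}.$$
Compute $\mathcal A_{b,0}$ by Lemma 5, and then use
$$\mathcal A_{b,i+1}=\bigl(\mathcal A_{b,i}\cup(\mathcal A_{b,i}+2^iv')\bigr)_{\le T}.$$
Each $\mathcal A_{b,i}$ has the form $(P'+\Sigma(X))_{\le T}$ with $P'\subseteq\mathcal A$. By Lemma 5 it has $\tilde O(K^5T)$ maximal runs in the new direction. So every step takes time $\tilde O(K^5T)$. The new current set is $\bigcup_b\mathcal A_{b,b}$. ∎

It remains to treat the groups that are not large. A subset of total size at most $T$ takes at most $q=\tilde O(K^5)$ items from them. Apply (T2) to these items, cutting off at $T$ after each sumset. This takes $\tilde O(q^2)$ sumsets of size $O(qT)$. Use the result as $P$ in Lemma 6, with $h=K^5$. We have proved the following.

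**Theorem 1.** *For every fixed $\varepsilon>0$, the table of an instance with $a_i=b_i$ for all $i$ can be computed w.h.p., as a run list, in time $O(n)+\tilde O(K^{15}T)=O(n+T^{1+\varepsilon})$.*

## 4 An Almost-Linear Algorithm for kISSP

In [14] all selected intervals but one are anchored at an endpoint, and the algorithm tries every choice of the remaining interval. We cannot afford that enumeration. Instead we fix a random point in every interval, and let a random sample of the selected intervals absorb the resulting error.

For $\theta\in[0,1]$, the *$\theta$-rounding* of an instance is
$$x_i=a_i+\lfloor\theta(b_i-a_i)+\xi_i\rfloor\in[a_i,b_i],$$
where the $\xi_i$ are independent and uniform in $[0,1)$. Let $\Theta$ consist of those $\theta\in[0,1]$ for which $\theta$ or $1-\theta$ equals $i/2^j$, with integers $0\le i\le2K^2$ and $1\le2^j\le2K^2T^2$. Then $|\Theta|=\tilde O(K^2)$. For $\theta\in\Theta$, only $O(\log T)$ bits of each $\xi_i$ matter.

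If $a(S)\le t\le b(S)$ and $t\le T$, call $(S,t)$ a *solution*. Its *margin* is $y=\min\{t-a(S),\,b(S)-t\}$.

**Lemma 7.** *For every solution $(S,t)$ with margin $y$, there is a $\theta\in\Theta$ whose rounding satisfies the following.*

(a) *$|x(S)-t|\le2\sqrt y+4y/K^2$ with probability at least $1/2$.*

(b) *If $y\le K$, then $x(S)=t$ with probability at least $1/K$.*

*Proof.* If $y=0$, take $\theta=0$ or $\theta=1$. Otherwise let $\theta^*=(t-a(S))/(b(S)-a(S))$. Since $b(S)\le T^2$, some $\theta\in\Theta$ has
$$|\theta-\theta^*|\le\min\{\theta^*,1-\theta^*\}/K^2.$$
Let $x^*$ be the $\theta^*$-rounding with the same $\xi_i$. By monotonicity, $\mathbb E|x(S)-x^*(S)|\le y/K^2$.

The variable $x^*(S)$ is an integer plus a sum of independent Bernoulli variables. Its mean is $t$. The variance of its $i$th term is at most $\min\{\theta^*,1-\theta^*\}(b_i-a_i)$, so its variance is at most $y$. Thus $|x^*(S)-t|\le2\sqrt y$ with probability at least $3/4$. Markov's inequality now gives (a).

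If a sum of independent Bernoulli variables has an integer mean, that mean is its most likely value [9]. For $y\le K$ we therefore have
$$\Pr[x(S)=t]\ge\frac3{4(4\sqrt y+1)}-\frac y{K^2}\ge\frac1K.\qquad∎$$

We compute $\mathcal T$ as a union of *layers*. A layer is a run list plus a set $\{0\}\times I$, where $I$ is an interval of integers, cut off at $T$.

**Small margins.** For each $\theta\in\Theta$, apply Theorem 1 to $O(K\log T)$ independent roundings. Each resulting table is a layer with $I=\{0\}$, and it is contained in $\mathcal T$. By Lemma 7(b), these layers contain w.h.p. every pair that has a solution of margin at most $K$.

**Large margins.** Try all $\theta\in\Theta$, all powers of two $q,\Delta$ with $1\le q\le\Delta$ and $64\le\Delta\le T$, and all rates $2^{-j}\in[1/T,1]$. Put $m=\Delta/q$ and $h=\max\{\Delta,K^5\}$. For each choice, repeat the following $O(\log T)$ times.

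1. Sample a set $R$ from the intervals with $b_i-a_i\ge q$, independently at the chosen rate. Lower $b_i$ by $q$ for $i\in R$, and take a $\theta$-rounding $x$ of the modified instance.

2. Partition the items $(1,x_i)$ with $i\notin R$ by Lemma 1. Call an item *low* if its group has bound at most $h$, and *high* otherwise.

3. By Theorem 1, compute the table of the low items. Also compute the table of the items of $R$, and restrict it to cardinalities in $[m,16m]$. Both tables have cardinalities $\tilde O(h)$.

4. Thin both tables with step $\delta=\Delta/64$. On a run with direction $(1,\alpha)$, the quantity $s-\alpha k$ is the same for all points $(k,s)$. Bucket the runs by $\lfloor(s-\alpha k)/\delta\rfloor$. Sweep each bucket and keep one point for every cardinality that occurs in it. Round the second coordinates of the kept points down to multiples of $\delta$.

5. Let $P$ be the sumset of the two thinned tables, cut off at $T$. Add the high items to $P$ by Lemma 6. Output the resulting run list as a layer with $I=[\Delta/16,15\Delta/16]$.

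Step 4 moves each point by less than $2\delta$ and preserves its cardinality. The thinned tables and their sumset have $\tilde O(hT/\delta)=\tilde O(K^5T)$ points. So one layer takes time $\tilde O(K^{15}T)$.

**Lemma 8.** *These layers are contained in $\mathcal T$. W.h.p. they contain every pair that has a solution of margin greater than $K$.*

*Proof.* Each point $(k,s)$ of the final run list comes from a set $S$ with
$$|S|=k,\qquad |S\cap R|\ge m,\qquad |s-x(S)|\le4\delta=\Delta/16.$$
For $t\in s+I$ we have $0\le t-x(S)\le\Delta=mq$. Every $x_i$ with $i\in S\cap R$ can be raised by $q$ within its original interval. Hence $(k,t)\in\mathcal T$ whenever $t\le T$.

Conversely, let $(S,t)$ have margin $y>K$. Let $\Delta$ be the largest power of two not exceeding $y/\ell$. Then $\Delta\ge64$ and $16\Delta\le y$.

The lengths $b_i-a_i$ over $S$ add up to at least $2y$, and the positive ones fall into at most $\ell$ dyadic classes. So some class $[2^e,2^{e+1})$ has at least $\Delta/2^e$ members in $S$. Take $q=\min\{2^e,\Delta\}$. At least $m$ members of $S$ are then eligible for $R$.

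If at most $16m$ are eligible, use rate $1$. Otherwise use the rate for which $\mathbb E|S\cap R|\in(4m,8m]$. By Chebyshev's inequality, $m\le|S\cap R|\le16m$ with probability at least $1/3$.

In this event $b(S)$ drops by at most $16\Delta\le y$. So $(S,t-\Delta/2)$ is a solution of the modified instance, with margin at most $2y$. By Lemma 7(a), some $\theta$ gives, with probability at least $1/2$,
$$|x(S)-(t-\Delta/2)|\le2\sqrt{2y}+8y/K^2\le\Delta/8.$$
The last inequality uses $y>K$ and $\Delta>y/(2\ell)$.

W.h.p. the run list then contains a point $(|S|,s)$ with $|s-x(S)|\le\Delta/16$. The cutoffs do not interfere, because $x(S)+\Delta/16\le t$. Thus $t-s\in I$. The repetitions and a union bound over all pairs complete the proof. ∎

There are $\tilde O(K^3)$ layers in all, so the total time is $O(n)+\tilde O(K^{18}T)$.

**Reading off the answers.** In each layer, clip the runs to cardinalities in $[k_{\min},k_{\max}]$. Let the direction be $(1,\alpha)$. The second coordinates of a run form an interval within one residue class modulo $\alpha$. Sweep each class, keeping the active runs ordered by $s-\alpha k$. This gives the least and greatest cardinality for each $s$. A sliding minimum and maximum then account for $I$.

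**Recovering an allocation.** First let $(k,s)$ be a pair in the table of a point instance. Split the items into halves $X_1$ and $X_2$, and compute both tables up to $s$. We look for a common point of $\Sigma(X_1)$ and $(k,s)-\Sigma(X_2)$.

If the two run lists have the same direction, sorting finds one. Otherwise, in each coset of the lattice generated by the two directions, the runs are horizontal and vertical grid segments, and a plane sweep finds a crossing. We repeat if necessary, and then recurse on both halves. The targets on each of the $O(\log T)$ levels add up to $s$, so the expected time is $O(T^{1+\varepsilon})$.

For a large-margin layer, take a point $(k,s)$ of its run list with $t-s\in I$. Compute the table of the high items, and scan $P$ for a point whose complement to $(k,s)$ lies in that table. Split this point of $P$ into two thinned points, each of which remembers an exact table entry. Recover the three subsets as above, and raise the selected members of $R$ until the total is $t$.

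This proves our main result.

**Theorem 2.** *For every fixed $\varepsilon>0$, a randomized algorithm computes the table $\mathcal T$ as a union of layers, and solves all-targets kISSP, in time $O(n+T^{1+\varepsilon})$. It is correct w.h.p. and never reports an unattainable pair. An allocation for any one reported pair can be found in additional expected time $O(T^{1+\varepsilon})$.*

## 5 Application to Uniform-Price Auction Clearing

We use the reduction of [14]. At unit price $p$, each willing bidder accepts an interval of quantities. In a forward auction this is the bid interval of a bidder who offered at least $p$. In a procurement auction with volume discounts, it is the range of quantities that the supplier offers at price $p$ or less. Some price level occurring in the bids is optimal.

For each price level $p$, Theorem 2 gives the set $Q_p$ of totals up to $T$ that can be traded with an admissible number of winners. With a supply of $t$ units, the best revenue is
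$$\max_p\ p\cdot\max\{s\in Q_p:s\le t\}.$$
With a demand of $t$ units and room for at most $T$, the least cost is
$$\min_p\ p\cdot\min\{s\in Q_p:s\ge t\}.$$
Prices for which the inner set is empty are skipped. One scan of $Q_p$ evaluates the inner expressions for all $t$.

**Corollary 1.** *Fix $\varepsilon>0$ and $c>0$. Consider a uniform-price auction with $n$ bidders, $\pi$ price levels, at most one quantity interval per bidder at each price, and bounds on the number of winners. In time $O(\pi(n+T^{1+\varepsilon}))$, with failure probability at most $\pi T^{-c}$, we can compute the exact optimal price and revenue for every supply $t\le T$. The same holds for the optimal procurement cost for every demand $t\le T$, provided at most $T$ units may be bought.*

## 6 Concluding Remarks

For randomized exact algorithms parameterized by the largest target, interval bids and cardinality constraints together cost at most a factor $T^{\varepsilon}$ over ordinary subset sum, even when all targets are wanted. The constants grow very quickly as $\varepsilon$ decreases, so the algorithm is not meant to be practical.

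Three questions remain. The first is whether $T^{\varepsilon}$ can be replaced by a polylogarithmic factor, preferably deterministically. The second is whether Lemma 4 has a counterpart for approximation schemes, where the quantities are too large for pseudopolynomial time. The third is the exact analogue of the question that closes [14]: Corollary 1 treats each price level separately, and we do not know how much of the factor $\pi$ can be saved.
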